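# Trading Computation for Interaction in Smooth Games: Optimal Global Rates on Every Convex Spectral Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study games whose vector field is the sum of a gradient and a monotone coupling. For bilinear couplings, the spectral shape of such a game is a convex set containing the numerical ranges of its Jacobians. For every shape, we determine up to absolute constants which numbers of gradient and coupling evaluations suffice per digit of accuracy. The frontier is given by an explicit formula in the supporting lines of the shape. Our method converges globally on nonlinear, constrained games, and our lower bound holds for all randomized algorithms. We deduce the optimal first-order complexity of bilinearly coupled zero-sum games on every shape. It can be polynomially smaller than the asymptotic convergence factor predicts. We also show that the two evaluation counts cannot, in general, be minimized simultaneously.

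## 1 Introduction

The difficulty of smooth, strongly convex minimization is summarized by a condition number. Azizian et al. (2020) argued that games call for a planar object instead: a *spectral shape* containing the eigenvalues of the Jacobian. They bounded the speed of gradient methods by the asymptotic convergence factor of the shape, and showed that momentum accelerates on thin ellipses.

Their convergence guarantees are local. Their lower bound concerns methods that stay in the span of the vector field, whereas players can do more. In a zero-sum game, each player can take many gradient steps on its own loss before interacting with its opponent again. This leads to the question:

> *Given the shape of a game, how much computation and how much interaction does it take to solve it?*

We answer it for all convex shapes, for fields of the form $F=\nabla f+G$.

**Contributions.** We attach to each shape $K$ an explicit curve $m\mapsto n_K(m)$, defined in (2).

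**1.** We prove that a randomized method using fewer than $cm$ coupling calls per digit of accuracy needs $c\,n_K(m)$ gradient calls per digit, where $c>0$ is absolute.

**2.** We attain every point of this curve up to an absolute constant. The guarantee is global, allows constraints, and does not need a Lipschitz Jacobian.

**3.** We deduce the optimal number of evaluations of $F$ for bilinearly coupled zero-sum games on every shape. On the sector $|\Im\lambda|\le\Re\lambda$ with condition number $\kappa$, it is of order $\kappa^{1/2}$ per digit, while methods in the span of $F$ need order $\kappa^{2/3}$.

**Organisation.** Section 3 defines the class and the curve. Section 4 gives the lower bound, Section 5 the method, and Section 6 the consequences. Complete proofs of the two theorems are in the appendices.

## 2 Related work

**Matrix iteration theory.** The asymptotic convergence factor describes polynomial iterations for linear systems (Eiermann et al., 1985). Chen et al. (2026) determine it up to constants on annular sectors and prove a matching bound for randomized algorithms. Dereziński et al. (2026) allow products with the transpose, under a bound on the condition number. Concus and Golub (1976) and Widlund (1978) precondition a matrix by its symmetric part. For linear games, this corresponds to the end of our curve with the fewest coupling calls.

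**Acceleration for games.** When $G$ is controlled by a Lipschitz constant, the shape is a rectangle. Accelerated methods are then known (Chen et al., 2017; Kovalev et al., 2022; Thekumparampil et al., 2022; Jin et al., 2022; Chen and Wei, 2023; Lee et al., 2026). For bilinear couplings they match the lower bound of Zhang et al. (2022). Sliding methods count the two oracles separately (Lan and Ouyang, 2021; Borodich et al., 2025; Podlipnova et al., 2026). In the classes treated by the last two works, the optimal counts are attained simultaneously.

**Relative conditions.** Area convexity (Sherman, 2017; Jambulapati and Tian, 2023) and relative Lipschitzness (Cohen et al., 2021) compare a coupling with the curvature of a regularizer. They bound the number of coupling calls, given a way to minimize the regularizer. Our Lemma 1 is a many-point variant of Sherman's second-order criterion. Our results add the optimal number of gradient calls for every budget of coupling calls.

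## 3 Setting and notation

Let $Z\subset\mathbb R^d$ be nonempty, closed and convex. Let $f$ be $C^2$ and $G$ be $C^1$ near $Z$, with $f$ strongly convex and $G$ monotone on $Z$. We seek the unique $\omega^*\in Z$ such that
$$\langle F(\omega^*),\omega-\omega^*\rangle\ge0\quad\forall\omega\in Z,\qquad F=\nabla f+G .$$

### 3.1 Methods

A method receives $\omega_0\in Z$. It makes *gradient calls* to $\nabla f$ and *coupling calls* to $G$ at arbitrary, adaptively chosen points of $Z$. It may project onto $Z$ and use randomness. For the zero-sum game
$$\min_x\max_y\ \varphi(x)+y^\top Bx-\psi(y),\tag{1}$$
we take $f=\varphi(x)+\psi(y)$ and $G=(B^\top y,-Bx)$. Gradient calls are then private to the players, and coupling calls are their interactions.

### 3.2 Problem class

A *shape* is a nonempty compact convex set $K\subset\{\Re\lambda>0\}$ that is symmetric about the real axis. Write $\mu=\min_K\Re\lambda$, $L=\max_K\Re\lambda$ and $\kappa=L/\mu$.

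**Definition 1.** A game belongs to $\mathcal G_K$ if, for all $\omega,\omega'\in Z$ and all unit vectors $v\in\mathbb C^d$,
$$v^*\nabla^2f(\omega)v+i\,|v^*\mathbf J_G(\omega')v|\in K .$$

If $G$ is linear and skew-symmetric, as in (1), this says exactly that the numerical range $\{v^*\mathbf J_F(\omega)v:\|v\|=1\}$ lies in $K$ for all $\omega$. If the Jacobians are also normal, it says that their eigenvalues lie in $K$.

Nonlinear couplings arise, for instance, when players act through feature matrices $C$ and $D$:
$$\min_x\max_y\ \varphi(Cx)+\Phi(Cx,Dy)-\psi(Dy)+\tfrac\mu2(\|x\|^2-\|y\|^2).$$
Suppose that $\varphi,\psi$ are smooth and $1$-strongly convex, and that $\Phi$ is convex-concave and $\alpha$-smooth. Then the shape can be taken inside the sector $|\Im\lambda|\le\alpha\Re\lambda$, however ill-conditioned the features are.

### 3.3 Geometric intuition

Define the *aperture* $\alpha_K=\max_K|\Im\lambda|/\Re\lambda$, and let $m_K=\max\{1,\alpha_K\}$. For $m\ge m_K$, set
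$$\tau_K(m)=\max_{\lambda\in K}\frac{(|\Im\lambda|-m\mu)_+}{\Re\lambda},\qquad n_K(m)=\min_{m_K\le m'\le m}\sqrt{\kappa\,\big(1+m'\tau_K(m')\big)} .\tag{2}$$

Thus $\tau=\tau_K(m)$ is the least nonnegative slope of a line through $im\mu$ that passes above $K$. This line expresses that the coupling is dominated by $m\mu I+\tau\nabla^2f$. Heuristically, this matrix is a preconditioner with which about $m$ steps gain a digit. Its condition number is about $1+\tau\kappa/m$, so inverting it by acceleration suggests $\sqrt{\kappa m\tau}$ gradients in total.

Two difficulties stand in the way. The Hessian may change arbitrarily between nearby points. Moreover, when $\tau<1$, the natural subproblem contains $f$ with weight one, where the heuristic requires weight $\tau$. Section 5 deals with both.

## 4 Lower bounds

**Theorem 1.** *Let $K$ be a shape with $\kappa\ge8$. Consider a randomized method with at most $N_f$ gradient calls and $N_G$ coupling calls. Suppose that its output $\omega$ satisfies $\mathbb E\|\omega-\omega^*\|\le\varepsilon\|\omega_0-\omega^*\|$ on all unconstrained quadratic games (1) in $\mathcal G_K$, in every dimension. Then*
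$$N_G+1\ge\alpha_K\log\frac1{2\varepsilon},$$
*and, for every $m\ge m_K$,*
$$64\,\frac{N_f+1}{n_K(m)}+16\,\frac{N_G+1}{m}\ \ge\ \log\frac1{2\varepsilon}.$$

The proof is in Appendix A. A random rotation reduces every method to a polynomial in the two variables $\Re\lambda$ and $\Im\lambda$, with one degree for each oracle. We bound this polynomial along a rational curve inscribed in $K$. The curve generalizes the inscribed ellipses of Azizian et al. Its two coordinates have different poles, so it charges the two oracles at different rates.

## 5 Global acceleration

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every shape $K$, every $m\ge m_K$ and every $\varepsilon\in(0,\frac12]$, a deterministic method achieves $\|\omega-\omega^*\|\le\varepsilon\|\omega_0-\omega^*\|$ on all of $\mathcal G_K$, from every $\omega_0\in Z$, using at most*
$$C\,m\log\frac\kappa\varepsilon\ \text{ coupling calls}\qquad\text{and}\qquad C\,n_K(m)\log\frac\kappa\varepsilon\ \text{ gradient calls.}$$

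For $\kappa\ge8$ and $\varepsilon\le1/\kappa$, Theorems 1 and 2 match up to absolute constants in both counts.

### 5.1 The method

Divide $F$ by $\mu$, so that $\mu=1$. Then $f_0=f-\frac12\|\cdot\|^2$ is convex and $\kappa$-smooth on $Z$. Put $\tau=\max\{\tau_K(m),1/m\}$. Since $\tau_K(m)\le\alpha_K$, we have $1/m\le\tau\le m$. Without trying to optimize constants, set
$$\nu=\min\{1,\tau\},\qquad\gamma=10^4\max\{1,\tau\},\qquad\sigma=\frac1{1+\gamma},$$
$$H=10^3m,\qquad q=1-\frac{10^{-5}}m,\qquad T=\Big\lceil36\sqrt{\tau\kappa/m}\,\Big\rceil .$$

The method maintains points of $Z$ and an affine minorant $\bar\Gamma_k$ of $f_0$, of which only the slope is stored. For $k\le0$, let $x_k=y_k=z_k=\omega_k=\omega_0$, and let $\bar\Gamma_k$ be the tangent of $f_0$ at $\omega_0$. Iteration $k\ge1$ has three steps.

1. Form $g_k=G(z_{k-1})+q\big(G(z_{k-1})-G(z_{k-2})\big)-\gamma\nabla\bar\Gamma_{k-1}$. For a function $\phi$, define
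$$P_k[\phi](z)=\tfrac H2\|z-\omega_{k-1}\|^2+\tfrac12\|z\|^2+\langle g_k,z\rangle+\tfrac{1+\gamma}\nu\,\phi\big((1-\nu)x_{k-1}+\nu z\big).$$
2. Run $T$ accelerated gradient steps (Lemma 4) on $P_k[f_0]$ from $\omega_{k-1}$. They return $z_k\in Z$ and an average $\Gamma_k$ of tangents of $f_0$.
3. Set $\omega_k=\arg\min_ZP_k[\Gamma_k]$ and
$$y_k=(1-\nu)x_{k-1}+\nu z_k,\qquad x_k=(1-\sigma)x_{k-1}+\sigma y_k,\qquad\bar\Gamma_k=\tfrac12(\bar\Gamma_{k-1}+\Gamma_k).$$

An iteration costs one coupling call and $T$ gradient calls. Step 1 uses operator extrapolation as in Malitsky and Tam (2020). Step 2 reaches a relative accuracy in the spirit of Monteiro and Svaiter (2013). The contraction by $\nu$ gives the last term of $P_k[f_0]$ curvature $O(\tau\kappa)$, even when $\tau<1$.

**Proposition 1.** *On $\mathcal G_K$, the iterates satisfy $\|\omega_t-\omega^*\|^2\le122\,\kappa\,q^t\|\omega_0-\omega^*\|^2$ for all $t\ge0$.*

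### 5.2 Controlling the coupling

The shape compares the coupling with the Hessian at *every* point, so we may choose a point where $f_0$ is nearly flat. Such a point exists whenever $f_0$ is close to an affine minorant at the recent iterates.

**Lemma 1.** *Let $M$ be an average of Jacobians of $G$ at points of $Z$. Let $\Gamma$ be affine with $\delta=f_0-\Gamma\ge0$ on $Z$. Take finitely many $p_j\in Z$ and vectors $a=\sum a_jp_j$, $b=\sum b_jp_j$, where $\sum a_j=\sum b_j=0$ and $|a_j|,|b_j|\le w_j$. Then*
$$|\langle Ma,b\rangle|\le2m(\|a\|^2+\|b\|^2)+16\,\tau\Big(\sum_jw_j\Big)\sum_jw_j\,\delta(p_j).$$

The running average $\bar\Gamma_k$ supplies one minorant that serves for three consecutive iterates. Appendix B proves Lemma 1, Proposition 1 and Theorem 2.

## 6 Consequences

### 6.1 The first-order complexity of zero-sum games

**Corollary 1.** *Let $\kappa\ge8$, $\varepsilon\le1/\kappa$ and $C_K=\min_{m\ge m_K}\max\{m,n_K(m)\}$. Consider the unconstrained games (1) whose Jacobians have numerical range in $K$. The optimal number of evaluations of $F$ for relative accuracy $\varepsilon$ is $\Theta(C_K\log(1/\varepsilon))$, with absolute constants, for both deterministic and randomized methods.*

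*Proof.* The values $F(x,y)$, $F(x,0)$ and $F(0,y)$ determine $\nabla f(x,y)$ and $G(x,y)$. So Theorem 2 gives the upper bound.

For the lower bound, apply Theorem 1 with $N_f=N_G\ge1$. The function $n_K$ is continuous and nonincreasing. If $n_K(m_K)\le m_K$, then $m_K\ge\sqrt\kappa>1$, so $C_K=\alpha_K$ and the first inequality applies. Otherwise $m=n_K(m)=C_K$ for some $m$, and the second applies. ∎

Take $K=\{\mu\le\Re\lambda\le L,\ |\Im\lambda|\le\Re\lambda\}$, for which $C_K=\Theta(\sqrt\kappa)$. This shape contains an annular sector of half-angle $\pi/4$ and radius ratio $\kappa/\sqrt2$. Its asymptotic convergence factor is therefore $1-O(\kappa^{-2/3})$ (Chen et al., 2026, Thm. 1.9). Leaving the span of $F$ thus gives a polynomial gain, globally and on nonlinear games. For quadratic games described by smoothness and strong convexity alone, Shugart and Altschuler (2025) found a gain by a constant factor.

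Bilinearity cannot be dropped from Corollary 1. For the rectangle $[1,\kappa]\times[-\sqrt\kappa,\sqrt\kappa]$ we have $C_K=\sqrt\kappa$. General zero-sum games with this numerical range need order $\kappa^{3/4}$ evaluations (Podlipnova et al., 2026, Thm. 2.4).

### 6.2 Ellipses

The ellipse with real axis $[\mu,L]$ and half-height $h$ has aperture $h/\sqrt{\mu L}$. Theorem 2 with $m=m_K$ uses $O(\sqrt\kappa+h/\mu)$ gradients per digit. This is the order of the local rate of Azizian et al., now valid globally on $\mathcal G_K$. It needs only $O(1+h/\sqrt{\mu L})$ interactions per digit, a bounded number up to their threshold $h=\sqrt{\mu L}$.

### 6.3 Trade-offs

Let $\alpha\ge1$ and $\mu\le\Re\lambda\le L$. Formula (2) gives the following.

| Bound on $\lvert\Im\lambda\rvert$ | Range of $m$ | Order of $n_K(m)$ |
|---|---|---|
| $\alpha\mu$ | $m\ge\alpha$ | $\sqrt\kappa$ |
| $\alpha\Re\lambda$ | $\alpha\le m\le\alpha\kappa/2$ | $\alpha\sqrt\kappa$ |
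| $\alpha\Re\lambda$ | $m\ge\alpha\kappa$ | $\sqrt\kappa$ |
| $\alpha\mu(\Re\lambda/\mu)^{1/4}$, with $\kappa\ge16\alpha^4$ | $\alpha\le m\le\alpha^2$ | $\alpha^2\sqrt\kappa/m$ |

Indeed, $\tau_K(m)=(\alpha-m/\kappa)_+$ for the sector. In the last row, $\tau_K(m)$ lies between $\alpha^4/(16m^3)$ and $\alpha^4/m^3$.

On a wide sector, order $\sqrt\kappa$ gradients per digit is achievable, and so is order $\alpha$ interactions. By Theorem 1, no method achieves both. On the last shape the frontier is a hyperbola, so the best method depends on the relative price of the two oracles.

## 7 Conclusion

For games that split into a gradient and a monotone coupling, the spectral shape determines the whole frontier between computation and interaction, globally and up to absolute constants. Our constants are large, and the bounds are only shown to match for $\varepsilon\le1/\kappa$. For nonlinear couplings, we also leave open what happens when Definition 1 is imposed only for $\omega=\omega'$.

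## References

- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- E. Borodich, A. Gasnikov, D. Kovalev. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization. ICML, 2025.
- D. Burns, N. Levenberg, S. Ma'u. Pluripotential theory for convex bodies in $\mathbb R^N$. Math. Z., 2005.
- C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
- L. Chen, J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009, 2023.
- Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. Math. Program., 2017.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.
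- M. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. ITCS, 2021.
- P. Concus, G. Golub. A generalized conjugate gradient method for nonsymmetric systems of linear equations. 1976.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Eiermann, W. Niethammer, R. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math., 1985.
- A. Jambulapati, K. Tian. Revisiting area convexity. arXiv:2303.15627, 2023.
- Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.
- D. Kovalev, A. Gasnikov, P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. NeurIPS, 2022.
- G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
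- J. Lee, E. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
- Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim., 2020.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
- I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- H. Shugart, J. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
- K. Thekumparampil, N. He, S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. AISTATS, 2022.
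- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- O. Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. SIAM J. Numer. Anal., 1978.
- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program., 2022.

## A Lower bound proofs

Let $\mathcal Q$ be the space of complex polynomials $Q(x,y)$ of degree at most $N_f$ in $x$ and at most $N_G$ in $y$. Define
$$\mathcal E=\inf_{Q\in\mathcal Q}\ \max_{x+iy\in K}\big|1-(x+iy)Q(x,y)\big| .$$
Theorem 1 is the combination of Lemmas 2 and 3.

### A.1 From methods to polynomials

The next argument is a two-oracle version of the block Krylov reduction of Chewi et al. (2024) and Dereziński et al. (2026).

**Lemma 2.** *Under the hypothesis of Theorem 1, $\varepsilon\ge\mathcal E/2$.*

*Proof.* **The instance.** Write $Q(\lambda)=Q(\Re\lambda,\Im\lambda)$. The integral $\int|1-\lambda Q(\lambda)|^2d\pi$ is convex in $Q$ and affine in the probability measure $\pi$ on $K$. By the minimax theorem, some $\pi$ makes it at least $\mathcal E^2$ for all $Q\in\mathcal Q$. Only finitely many moments are involved. By Carathéodory's theorem, we may therefore take $\pi$ with finitely many atoms $\lambda_1,\dots,\lambda_r$, of masses $\pi_j$.

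Put $S_0=\operatorname{diag}(\Re\lambda_j)$, $B_0=\operatorname{diag}(\Im\lambda_j)$ and $b_0=(\sqrt{\pi_j}\,|\lambda_j|)_j$. Let $k=2(N_f+N_G+1)$ and $\ell=2kr$. Let $U$ be a Haar orthogonal matrix on $\mathbb R^r\otimes\mathbb R^\ell$, and set
$$S=U(S_0\otimes I)U^\top,\qquad B=U(B_0\otimes I)U^\top,\qquad b=U(b_0\otimes e_1).$$
Consider, from $\omega_0=0$, the game
$$\min_\xi\max_\zeta\ \tfrac12\xi^\top S\xi-b^\top\xi-\zeta^\top B\xi-\tfrac12\zeta^\top S\zeta .$$
Identifying $\omega$ with $\xi+i\zeta$, we have $\nabla f(\omega)=S\omega-b$ and $G(\omega)=iB\omega$. The real Jacobian is normal with eigenvalues $\lambda_j$ and $\bar\lambda_j$, so the game is in $\mathcal G_K$. Its solution $\omega^*=U\big((S_0+iB_0)^{-1}b_0\otimes e_1\big)$ has norm one.

**Sampling $U$ during the run.** Fix the seed of the method. Draw $k$ independent standard Gaussian vectors of $\mathbb R^r\otimes\mathbb R^\ell$. We maintain a subspace $V$ on which $U$ has been revealed, such that, given the past, $U$ is uniform among the orthogonal extensions of $U|_V$. Initially $V$ is spanned by $b_0\otimes e_1$.

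Each query, and the output, consists of two real vectors. For such a vector $u$, let $u^\perp$ be its component orthogonal to $UV$. If $u^\perp\ne0$, then $U^\top u^\perp$ is conditionally uniform on a sphere of $V^\perp$. We realize it by rescaling the projection onto $V^\perp$ of the next unused Gaussian vector, and we add it to $V$.

To answer a query, we then add to $V$ the images of the two vectors $U^\top u$ under $S_0\otimes I$ or $B_0\otimes I$, and reveal $U$ on them. Every step samples from the correct conditional law, so the completed $U$ is Haar distributed.

**The error.** View the Gaussian vectors as $r\times\ell$ matrices, and let $R\subset\mathbb R^\ell$ be the span of all their rows. The space $\mathbb R^r\otimes R$ contains these vectors and is invariant under $S_0\otimes I$ and $B_0\otimes I$. By induction, after $i$ gradient calls and $j$ coupling calls,
$$V\subset\operatorname{span}\{S_0^{i'}B_0^{j'}b_0\otimes e_1:i'\le i,\ j'\le j\}+\mathbb R^r\otimes R .$$
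Hence the output satisfies $U^\top\omega\in Q(S_0,B_0)b_0\otimes e_1+\mathbb C^r\otimes R$ for some $Q\in\mathcal Q$.

Let $\Pi$ be the orthogonal projector onto $R^\perp$. Applying $I\otimes\Pi$ to $U^\top(\omega-\omega^*)$ gives
$$\|\omega-\omega^*\|\ge\|\Pi e_1\|\Big(\sum_j\pi_j|1-\lambda_jQ(\lambda_j)|^2\Big)^{1/2}\ge\|\Pi e_1\|\,\mathcal E .$$
Finally, $\mathbb E\|\Pi e_1\|\ge\mathbb E\|\Pi e_1\|^2=1-kr/\ell=\frac12$. Averaging over the seed, some fixed $U$ gives expected error at least $\mathcal E/2$. ∎

### A.2 Inscribed rational curves

Bounding polynomials along complexified curves in a convex body is a classical idea; see Burns et al. (2005) for ellipses.

**Lemma 3.** *If $\alpha_K>0$, then $\log(1/\mathcal E)\le(N_G+1)/\alpha_K$. If $\kappa\ge8$ and $m\ge m_K$, then*
$$\log\frac1{\mathcal E}\le64\,\frac{N_f+1}{n_K(m)}+16\,\frac{N_G+1}m .$$

*Proof.* All quantities are scale invariant, so take $\mu=1$. For $0<u<1$, put
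$$\Lambda(u)=\log\frac{1+u}{1-u}\le\frac{2u}{1-u^2}.$$

**A general inequality.** Let $X,Y$ be real rational functions, bounded at infinity, with $X(w)+iY(w)\in K$ for real $w$. Suppose that in the upper half-plane $X$ has at most a simple pole at $i$, and $Y$ at most a simple pole at $is$. Suppose also that $X+iY$ vanishes at $ig$, where $0<g<\min\{1,s\}$.

For $p=1-(x+iy)Q$ with $Q\in\mathcal Q$, the function
$$p\big(X(w),Y(w)\big)\Big(\frac{w-i}{w+i}\Big)^{N_f+1}\Big(\frac{w-is}{w+is}\Big)^{N_G+1}$$
is bounded and holomorphic in the upper half-plane. On the real line its modulus is at most $\max_K|p|$. Its first factor equals $1$ at $ig$. The maximum principle gives
$$\log(1/\mathcal E)\le(N_f+1)\Lambda(g)+(N_G+1)\Lambda(g/s).\tag{3}$$
If $X$ or $Y$ is constant, the corresponding factor and term can be omitted.

**The first bound.** Choose $x_0+iy_0\in K$ with $y_0/x_0=\alpha_K$. Take $X=x_0$ and $Y=2y_0w/(1+w^2)$. The zero satisfies $2g/(1-g^2)=1/\alpha_K$, and (3) gives the claim.

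**The second bound.** Write $n=n_K(m)$ and $n^2=\kappa(1+\beta)$. If $\beta\le1$, take $X=(1+\kappa w^2)/(1+w^2)$ and $Y=0$. Then $g=\kappa^{-1/2}$ and $\Lambda(g)\le4g\le6/n$, which suffices.

Assume now that $\beta>1$. The profile $\eta(x)=\max\{y:x+iy\in K\}$ is concave and nonnegative on $[1,\kappa]$. We claim that, for $2\le x\le\kappa/2$,
$$\eta(x)\ge\tfrac12\min\{\sqrt{\beta x},\,m\}\qquad\text{and}\qquad\eta(x)\ge\frac{mx}{2\kappa}.\tag{4}$$
Use concavity on $[x',\kappa]$ when $x'\le x$, and on $[1,x']$ when $x'\ge x$. This yields
$$\eta(x')\le2\eta(x)\max\{1,x'/x\}\qquad\forall x'\in[1,\kappa].\tag{5}$$
Consequently $m'=\max\{1,2\eta(x)\}$ satisfies $m'\ge m_K$ and $\tau_K(m')\le2\eta(x)/x$.

If $m'>m$, then $\eta(x)>m/2$. Otherwise (2) gives $\beta\le2m'\eta(x)/x$. Since $\beta>1$, this forces $m'=2\eta(x)$, and so $\beta x\le4\eta(x)^2$. This proves the first half of (4). For the second half, $m\tau_K(m)\ge\beta>0$ implies $\eta(x')>m$ for some $x'$, and (5) applies.

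Now set $a=\kappa/2-2\ge\max\{2,\kappa/4\}$, $b=\sqrt{\beta a/8}$ and $s=m/(4b)$. Define
$$X(w)=2+\frac{aw^2}{1+w^2},\qquad Y(w)=\frac{bw}{1+w^2/s^2}.$$
For real $w$ we have $2\le X\le\kappa/2$ and $|Y|\le bs/2=m/8$. If $|w|\le1$, then also $|Y|\le b\sqrt{2X/a}=\frac12\sqrt{\beta X}$. If $|w|\ge1$, then $X\ge\kappa/4$. In both cases (4) gives $|Y|\le\eta(X)$, so the curve lies in $K$.

By the intermediate value theorem, some $g\in(0,\min\{1,s\})$ solves
$$(X+iY)(ig)=2-\frac{ag^2}{1-g^2}-\frac{bg}{1-g^2/s^2}=0 .$$
Both fractions are at most $2$. The second gives $\Lambda(g/s)\le4/(bs)=16/m$ and $g\le2/b$. The first gives $g^2\le\frac12$. Since $b^2\ge\beta\kappa/32\ge n^2/64$, we obtain $\Lambda(g)\le4g\le64/n$. Inequality (3) concludes the proof. ∎

## B Acceleration proofs

We keep the normalization $\mu=1$ and the notation of §5.1.

### B.1 Two lemmas

*Proof of Lemma 1.* For $\omega\in Z$, put $R=2mI+\tau\nabla^2f_0(\omega)$. Definition 1, formula (2) and $\tau\le m$ give $|v^*Mv|\le v^*Rv$ for all complex $v$. The norm of a matrix is at most twice its numerical radius, so $\|R^{-1/2}MR^{-1/2}\|\le2$. Hence, for every $\omega\in Z$,
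$$|\langle Ma,b\rangle|\le2m(\|a\|^2+\|b\|^2)+\tau\big(a^\top\nabla^2f_0(\omega)a+b^\top\nabla^2f_0(\omega)b\big).\tag{6}$$

Let $W=\sum w_j$, which we may assume positive, and let $D>\sum w_j\delta(p_j)$. On the disc $s^2+t^2\le1/(2W^2)$, the point
$$\omega(s,t)=\sum_j(w_j/W+sa_j+tb_j)\,p_j$$
is a convex combination with weights at most $2w_j/W$. By convexity, $0\le\delta(\omega(s,t))<2D/W$.

Thus $\delta(\omega(s,t))-4WD(s^2+t^2)$ is nonnegative at the center and negative on the boundary. It has an interior maximum, where its Laplacian is nonpositive. At that point the last parenthesis of (6) is at most $16WD$. Let $D$ decrease to $\sum w_j\delta(p_j)$. ∎

The inner solver is standard (Nesterov, 2005; Tseng, 2008).

**Lemma 4.** *Let $\phi$ be convex and $L'$-smooth on $Z$. Let $\chi$ be a convex quadratic whose Hessian is a multiple of $I$, and let $v\in Z$. With $T$ gradients and projections one finds $\zeta\in Z$ and a convex combination $\bar\phi$ of tangents of $\phi$ at points of $Z$ such that*
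$$(\phi+\chi)(\zeta)\le(\bar\phi+\chi)(z)+\frac{2L'}{T^2}\|z-v\|^2\qquad\forall z\in Z .$$

*Proof.* Let $a_j=j/2$, $A_j=j(j+1)/4$ and $\xi_0=\zeta_0=v$. Let $\phi_j$ be the tangent of $\phi$ at $u_j=(A_{j-1}\zeta_{j-1}+a_j\xi_{j-1})/A_j$. Set
$$\Psi_j=\tfrac{L'}2\|\cdot-v\|^2+\sum_{i\le j}a_i(\phi_i+\chi),\qquad\xi_j=\arg\min_Z\Psi_j,\qquad\zeta_j=\frac{A_{j-1}\zeta_{j-1}+a_j\xi_j}{A_j}.$$
We show by induction that $\Psi_j(\xi_j)\ge A_j(\phi+\chi)(\zeta_j)$, which holds for $j=0$. Using $A_j\ge a_j^2$,
$$\begin{aligned}\Psi_j(\xi_j)&\ge A_{j-1}(\phi+\chi)(\zeta_{j-1})+\tfrac{L'}2\|\xi_j-\xi_{j-1}\|^2+a_j(\phi_j+\chi)(\xi_j)\\&\ge A_j\Big[(\phi_j+\chi)(\zeta_j)+\tfrac{L'}2\|\zeta_j-u_j\|^2\Big]\ \ge\ A_j(\phi+\chi)(\zeta_j).\end{aligned}$$
Take $\zeta=\zeta_T$ and $\bar\phi=\sum a_j\phi_j/A_T$. ∎

### B.2 Proof of Proposition 1

**Normalization.** The method commutes with translations. It is also unchanged if we add an affine function to $f$ and subtract its slope from $G$. In both cases $P_k[f_0]$ and its tangent models change only by constants. We may therefore assume that $\omega^*=0$, $f_0(0)=0$ and $\nabla f_0(0)=0$. Then, for $z\in Z$,
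$$f_0(z)\ge0,\qquad\langle G(z),z\rangle\ge\langle G(0),z\rangle\ge0 .\tag{7}$$

Put $\delta_k=f_0-\bar\Gamma_k$. On $Z$ it is convex and satisfies $\delta_k\ge\delta_{k-1}/2\ge0$. Define
$$s_k=\|\omega_k-\omega_{k-1}\|,\qquad d_k=\delta_{k-1}(y_k),\qquad e_k=(f_0-\Gamma_k)(y_k),$$
$$E_k=(1-\nu)\delta_k(x_k)+\nu\delta_k(0),\qquad V_k=\tfrac{H+1}2\|\omega_k\|^2+\tfrac{1+\gamma}\nu\big(f_0(x_k)+2E_k\big).$$
For $k\le0$ we have $s_k=d_k=0$, $E_k=E_0$ and $V_k=V_0$. The parameters satisfy
$$(1+\gamma)\nu\le2\cdot10^4\tau,\qquad(1+\gamma)/\nu\le2\cdot10^4m,\qquad\tau/\nu=10^{-4}\gamma .\tag{8}$$

**Step 1: inner accuracy.** The last term of $P_k[f_0]$ is $L'$-smooth with $L'=(1+\gamma)\nu\kappa$, and $2L'/T^2\le H/32$. Apply Lemma 4 at the point $\omega_k$, then use the strong convexity of $P_k[\Gamma_k]$. For all $z\in Z$,
$$P_k[f_0](z_k)-P_k[\Gamma_k](z)\le\tfrac H{32}s_k^2-\tfrac{H+1}2\|z-\omega_k\|^2 .\tag{9}$$
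At $z=z_k$ the left side equals $(1+\gamma)e_k/\nu\ge0$. With $\Delta_k=z_k-z_{k-1}$, it follows that
$$\frac{e_k}\nu\le\frac H{32}s_k^2,\qquad\|z_k-\omega_k\|\le\frac{s_k}4,\qquad\|z_k-\omega_{k-1}\|\ge\frac{3s_k}4,\qquad\|\Delta_k\|^2\le2s_k^2+s_{k-1}^2 .\tag{10}$$

**Step 2: decrease of the potential.** Let $D_k=G(z_k)-G(z_{k-1})$ and $o_k=(1-\nu)x_{k-1}$, so that $\nu z_k=y_k-o_k$. Taking $z=0$ in (9) and using (10) gives
$$\tfrac{H+1}2\|\omega_k\|^2-\tfrac H2\|\omega_{k-1}\|^2+\tfrac H4s_k^2+\langle G(z_{k-1})+qD_{k-1},z_k\rangle+\frac{\Theta_k}\nu\le0,\tag{11}$$
where
$$\begin{aligned}\Theta_k&=(1+\gamma)\big(f_0(y_k)-\Gamma_k(o_k)\big)-\gamma\big(\bar\Gamma_{k-1}(y_k)-\bar\Gamma_{k-1}(o_k)\big)\\&=f_0(y_k)+\gamma d_k-(2+2\gamma)\bar\Gamma_k(o_k)+(1+2\gamma)\bar\Gamma_{k-1}(o_k).\end{aligned}$$
Since $\bar\Gamma_j$ is affine and $f_0(0)=0$,
$$-\bar\Gamma_j(o_k)=(1-\nu)\delta_j(x_{k-1})+\nu\delta_j(0)-(1-\nu)f_0(x_{k-1}).$$
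Convexity and the identity $\delta_k(y_k)=(d_k+e_k)/2$ give
$$\delta_k(x_{k-1})\ge\delta_k(x_k)-\tfrac\sigma2(d_k+e_k),\qquad f_0(y_k)\ge(1+\gamma)f_0(x_k)-\gamma f_0(x_{k-1}).$$
Therefore
$$\Theta_k\ge(1+\gamma)\big[f_0(x_k)+2E_k-f_0(x_{k-1})-2E_{k-1}\big]+\nu f_0(x_{k-1})+E_{k-1}+(\gamma-1)d_k-e_k .$$

Put $c_k=\langle D_k,z_k\rangle$. By (7), the inner product in (11) is at least $-c_k+qc_{k-1}+q\langle D_{k-1},\Delta_k\rangle$. By (8),
$$(1-q)V_{k-1}\le\tfrac12\|\omega_{k-1}\|^2+f_0(x_{k-1})+\frac{E_{k-1}}{2\nu}.$$
Substitute these bounds in (11), and bound $e_k$ by (10). We obtain
$$V_k-c_k+200m\,s_k^2+\frac{\gamma d_k+E_{k-1}}{2\nu}\le q(V_{k-1}-c_{k-1})+|\langle D_{k-1},\Delta_k\rangle| .\tag{12}$$

**Step 3: the coupling terms.** We have $D_k=M_k\Delta_k$, where $M_k$ is an average of Jacobians of $G$. With $\sigma'=(1-\nu)\sigma$, the updates give
$$\nu\Delta_k=y_k-(1+\sigma')y_{k-1}+\sigma'x_{k-2},\qquad x_{k-2}=\sigma y_{k-2}+(1-\sigma)x_{k-3}.$$
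So Lemma 1 applies to $\Delta_{k-1}$ and $\Delta_k$, with points $(y_k,y_{k-1},y_{k-2},x_{k-3})$, weights $(1,2,2,\sigma')/\nu$ and $\delta=\delta_{k-3}$. Using $\delta_{k-3}\le2\delta_{k-2}\le4\delta_{k-1}$, $\gamma\sigma\le1$ and (8),
$$|\langle D_{k-1},\Delta_k\rangle|\le2m\big(\|\Delta_{k-1}\|^2+\|\Delta_k\|^2\big)+\frac{\gamma(4d_k+4d_{k-1}+2d_{k-2})+E_{k-3}}{100\,\nu}.\tag{13}$$

Similarly,
$$\nu z_t=y_t-\sigma'y_{t-1}-(1-\nu)(1-\sigma)x_{t-2}-\nu\cdot0 ,$$
and these coefficients sum to zero. So Lemma 1 applies to $\Delta_t$ and $z_t$, with points $(y_t,y_{t-1},x_{t-2},0)$, weights $(1,2,1-\nu,\nu)/\nu$ and $\delta=\delta_{t-2}$. This gives
$$|c_t|\le2m\big(\|\Delta_t\|^2+\|z_t\|^2\big)+\frac{\gamma(2d_t+2d_{t-1}+E_{t-2})}{100\,\nu}.\tag{14}$$

**Step 4: summation.** Fix $t\ge1$. Let $\Sigma_s$, $\Sigma_d$ and $\Sigma_E$ be the sums over $1\le k\le t$ of $q^{t-k}s_k^2$, $q^{t-k}d_k$ and $q^{t-k}E_{k-1}$. Since $D_0=0$, summing (12) with weights $q^{t-k}$ yields
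$$V_t+200m\Sigma_s+\frac{\gamma\Sigma_d+\Sigma_E}{2\nu}\le q^tV_0+|c_t|+\sum_{k=2}^tq^{t-k}|\langle D_{k-1},\Delta_k\rangle| .$$
Shifting an index by at most two costs a factor $q^{-2}\le2$. By (10) and (13), the last sum is at most
$$24m\Sigma_s+\frac{20\gamma\Sigma_d+4\Sigma_E}{100\,\nu}.$$
By (10), (14) and $\|z_t\|^2\le2\|\omega_t\|^2+s_t^2/8$,
$$|c_t|\le5m\Sigma_s+\frac{4\gamma\Sigma_d}{100\,\nu}+\frac{V_t+V_{t-2}}{100}.$$
The three sums are absorbed by the left side, which leaves $V_t\le q^tV_0+(V_t+V_{t-2})/100$. By induction, $V_t\le2q^tV_0$.

Finally, $f_0(\omega_0)$ and $E_0$ are at most $\frac\kappa2\|\omega_0\|^2$. By (8), $V_0\le\frac{H+1}2(1+60\kappa)\|\omega_0\|^2$. Hence $\|\omega_t\|^2\le122\kappa q^t\|\omega_0\|^2$. ∎

### B.3 Proof of Theorem 2

Replace $m$ by a minimizer $m'$ in (2). Then $\sqrt\kappa\le\sqrt{\kappa m\tau}\le n_K(m)$.

**Case $m\le\tau\kappa$.** By Proposition 1, $O(m\log(\kappa/\varepsilon))$ iterations suffice. Each uses one coupling call and $T\le37\sqrt{\tau\kappa/m}$ gradient calls. This gives both counts.

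**Case $m>\tau\kappa$.** Since $\tau\ge1/m$, we have $m>\sqrt\kappa$. The numerical radius of $\mathbf J_G$ is at most $m+\tau\kappa\le2m$, so $G$ is $4m$-Lipschitz. This is the setting of mirror-prox sliding (Lan and Ouyang, 2021). We include a short version for completeness.

Redefine $H=\sqrt\kappa$, $\nu=1/H$ and $T=\lceil m/H\rceil$, and put $A=2m/T+(H+1)/2$. Start from $x=\omega=\omega_0$. One outer step computes $u=\nabla f_0((1-\nu)x+\nu\omega)$ and sets
$$\chi(z)=\langle u,z\rangle+\tfrac12\|z\|^2+\tfrac H2\|z-\omega\|^2 .$$
From $\zeta_0=\omega$, it performs for $j=1,\dots,T$ the extragradient steps
$$\zeta_j'=\arg\min_{z\in Z}\ \langle G(\zeta_{j-1}),z\rangle+\chi(z)+2m\|z-\zeta_{j-1}\|^2,$$
$$\zeta_j=\arg\min_{z\in Z}\ \langle G(\zeta'_j),z\rangle+\chi(z)+2m\|z-\zeta_{j-1}\|^2 .$$
It then sets
$$\bar z=\frac1T\sum_{j=1}^T\zeta'_j,\qquad x^+=(1-\nu)x+\nu\bar z,\qquad\omega^+=\frac1A\Big(\frac{2m}T\zeta_T+\frac{H+1}{2T}\sum_{j=1}^T\zeta_j\Big).$$

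This method has the same invariances as before, so we may assume the normalization of §B.2. Compare $\zeta_j'$ with $\zeta_j$ in the first minimization, and $\zeta_j$ with $0$ in the second, using strong convexity. Adding the two inequalities and applying the Lipschitz bound and (7) gives
$$\chi(\zeta'_j)-\chi(0)\le2m\|\zeta_{j-1}\|^2-\big(2m+\tfrac{H+1}2\big)\|\zeta_j\|^2 .$$
Averaging over $j$ and using convexity,
$$\langle u,\bar z\rangle+\tfrac H2\|\bar z-\omega\|^2+A\|\omega^+\|^2\le\big(A-\tfrac12\big)\|\omega\|^2 .$$
Smoothness and convexity of $f_0$, together with $f_0(0)=0$, give
$$f_0(x^+)\le(1-\nu)f_0(x)+\nu\langle u,\bar z\rangle+\tfrac12\|\bar z-\omega\|^2 .$$

Since $A\le3\sqrt\kappa$, the potential $Hf_0(x)+A\|\omega\|^2$ contracts by a factor $1-1/(6\sqrt\kappa)$ at each outer step. Its initial value is at most $A(1+\kappa)\|\omega_0\|^2$. Thus $O(\sqrt\kappa\log(\kappa/\varepsilon))$ outer steps suffice. Each uses one gradient call and $2T\le4m/\sqrt\kappa$ coupling calls, which gives both counts. ∎
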